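\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ea}{E_{\mathrm{ann}}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{frontmatter}

\title{Negotiation Problem without a Matchmaker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Several players must agree on one of $N$ alternatives. Their preference-lists are private, independent and uniformly random, and each player minimizes the expected rank of the agreement. We ask what they can achieve under binding rules that allow only public lotteries and public speeches of unrestricted size, made one at a time. For a fixed number $m\ge2$ of players and $N\to\infty$, we find the lowest expected total rank in equilibrium as a function of the number of speeches. With fewer than $m$ speeches it is of order $N$. With $m$ speeches it is asymptotic to the annealed value $(m!)^{1/m}N^{1-1/m}$. With $m+1$ speeches, there are rules under which every sequential equilibrium selects the ground state, i.e. the alternative of lowest total rank, with probability tending to one. No matchmaker, money, private channel or computational assumption is used. By contrast, under any such rules, the expected ranks that the players can guarantee against spiteful opponents add up to more than the ground state value, by a constant factor.
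\end{abstract}

\begin{highlights}
\item We optimize over all rules of open negotiation, for $m$ players with long, independent, uniformly random lists.
\item With $m$ speeches the best equilibrium has asymptotically the annealed energy.
\item With $m+1$ speeches and suitable rules, every sequential equilibrium finds the ground state with high probability.
\item No open rules secure the ground state energy against spiteful players.
\end{highlights}

\end{frontmatter}

\section{Introduction}

People who negotiate usually speak in turn, and whatever one of them discloses can be used by the next. A trusted third party who hears everyone in confidence removes this difficulty. We would like to know how much is lost when there is no such party.

Baybusinov, Fenoaltea and Zhang \cite{BFZ} introduced a model in which the question is quantitative. Players with independent random preference-lists propose alternatives from the top down, until one alternative has been proposed by all. This is the rule known in social choice as fallback bargaining \cite{BK}. They compare its outcome with the ground state, the alternative of lowest total rank that a matchmaker would choose, and find that negotiation loses a constant factor. They also observe that a player is penalized for disclosing information first. It is then natural to suspect that some loss is unavoidable whenever selfish players negotiate in the open.

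Here we show that, with many alternatives, it is not. We keep the random lists of \cite{BFZ}, let the players be fully strategic, and optimize over all binding rules made of public speeches and public lotteries. If $m$ players make $m$ speeches in total, the smallest possible loss is asymptotically a factor $1/\Gamma(1+1/m)$. One more speech removes the loss, in every sequential equilibrium of suitable rules.

Earlier approaches need resources that our players lack. Sequential procedures for compromise, such as shortlisting and the recent multimatum, are analyzed for players who know each other's preferences \cite{CEK,BC,EN}. With private uniform lists, sincere reporting to a neutral monotone rule is an equilibrium \cite{MS}, but the reports are simultaneous. Quotas give asymptotic efficiency in all equilibria when many independent decisions are linked \cite{JS}, whereas we have a single decision. A mediator can be replaced by conversation among three or more players who can address each other privately \cite{GH,Ku}, and sealed reports can be replaced by cryptographic commitments if the players are computationally limited \cite{FW}.

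Our main tool is a commitment enforced by the speaker's own preferences. He announces his list scrambled by a secret key, and names the key at the end. A wrong key would decode to alternatives that he dislikes. The idea has relatives in cryptography: Shannon's unicity distance \cite{Sh}, the hiding of random messages by short keys \cite{RW}, and the gradual disclosure of an input among decoys \cite{GGL,NOVY}. We also borrow the use of quotas from \cite{JS}.

Section 2 defines the model and states the results. Section 3 solves a game between two players, which is the core of the construction. Section 4 extends it to $m$ players and proves the two lower bounds. Section 5 concludes.

\section{Open Negotiation Model}

There are $m\ge2$ players and $N$ alternatives; $m$ is fixed and $N\to\infty$. Player $i$ gives alternative $k$ the rank $r_i(k)$. The lists $r_1,\dots,r_m$ are independent uniform permutations, and each player knows only his own. We put
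\[
q=N^{1/m},\qquad n=N/q,\qquad \lambda=\lceil\log q\rceil ,
\]
and call $\epsilon_i(k)=r_i(k)/n\in(0,q]$ the \emph{energy} of $k$ for player $i$. If $f$ is the agreed alternative, player $i$ minimizes $\E\,\epsilon_i(f)$. We write $\cE=\E\sum_i\epsilon_i(f)$.

An \emph{open protocol} is a finite rooted tree, fixed before the lists are drawn. At each internal node, either one player chooses a branch (a \emph{speech}) or a lottery with given probabilities does. Everybody sees every move. Each leaf names the agreement $f$. The \emph{length} of the protocol is the largest number of speeches on a path. Players may randomize privately. Since the game is finite with perfect recall, it has a sequential equilibrium, and every sequential equilibrium is a Nash equilibrium \cite{KW}.

Given the lists, the probability of reaching a node is a product of factors, each involving at most one list. Hence, \emph{conditionally on a node, the lists are independent, and the list of a player who has not spoken is uniform.}

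We say that an event holds \emph{with high probability} (w.h.p.) if its probability is $1-o(1)$. It is \emph{overwhelming} if it fails with probability smaller than every power of $1/q$. Polynomially many overwhelming events can be intersected, and their failure can be ignored in expected energies.

\subsection{Ground State Solution}

Take $D$ alternatives chosen independently of a player's list. With overwhelming probability, the $p$-th lowest of his energies among them is
\begin{equation}\label{order}
\big(1+O(1/\lambda)\big)\,\frac{qp}{D}\qquad\text{for all }\lambda^4\le p\le D .
\end{equation}
Indeed, the number of these energies below a given level is hypergeometric, so the Chernoff bound applies \cite{Ho} and gives a failure probability $e^{-\Omega(\lambda^2)}$. The same holds for $D$ independent uniform variables on $[0,q]$. Smaller values of $p$ are bounded by monotonicity.

We can generate each list by sorting $N$ such variables. By \eqref{order}, they agree with the energies up to a factor $1+o(1)$ and an additive $o(1)$. Since $N=q^m$, the energy vectors of the alternatives converge to a Poisson process of unit intensity on $\mathbb{R}_+^m$, in which the mean number of points with total energy below $z$ is $z^m/m!$.

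Let $f_0$ be the ground state, the alternative of lowest total energy. Here and below, ties are broken by index. It follows that
\begin{equation}\label{limit}
\big(\epsilon_1(f_0),\dots,\epsilon_m(f_0)\big)\ \Rightarrow\ (Z\omega_1,\dots,Z\omega_m),\qquad P(Z>z)=e^{-z^m/m!},
\end{equation}
where $\omega$ is uniform on the simplex $\sum_i\omega_i=1$ and independent of $Z$. Moreover, the gap between the two lowest total energies converges in law to a positive variable. Two constants will matter:
\[
\Ea=(m!)^{1/m},\qquad E_0=\E Z=\Gamma\!\left(1+\tfrac1m\right)\Ea .
\]
The second is the ground state energy found in \cite{BFZ}. The first is the level below which the mean number of alternatives is one. We call it the \emph{annealed} energy, by analogy with the Random Energy Model \cite{De}.

\begin{lemma}\label{lem:gs}
Any way of choosing $f$ has $\cE\ge E_0-o(1)$. If $\cE\le E_0+o(1)$, then $f=f_0$ w.h.p., and $\E\,\epsilon_i(f)\to E_0/m$ for every $i$.
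\end{lemma}

\begin{proof}
By \eqref{limit} and Fatou's lemma, the mean total energy of $f_0$ is at least $E_0-o(1)$. If $\cE\le E_0+o(1)$, the excess of $f$ over $f_0$ therefore has mean $o(1)$, so w.h.p. it is smaller than the gap. Fatou's lemma now gives $\E\,\epsilon_i(f)\ge E_0/m-o(1)$ for each $i$, and the bound on the sum gives the reverse inequality.
\end{proof}

\subsection{Negotiation Solution}

For two players, sincere play in \cite{BFZ} gives each the mean energy $3\sqrt\pi/8\approx0.665$, against $E_0/2\approx0.627$ in the ground state. However, it is not an equilibrium once players may choose their proposals. Suppose that the first player always proposes his best alternative that nobody has yet proposed. A sincere opponent then concedes at turn $t$ with conditional probability $t/(N-t+1)$, so after about $\sqrt{\pi N/2}$ turns on average. The agreement is uniform among the first player's proposals, and he skips only $O(1)$ alternatives on average. His mean energy thus tends to $\sqrt{\pi/8}\approx0.627$, and the deviation pays.

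We must therefore ask what can be reached when such deviations are taken into account.

\begin{theorem}\label{thm:main}
Fix $m\ge2$ and let $N\to\infty$.
\begin{enumerate}
\item[(i)] In an open protocol of length less than $m$, all strategies give $\cE\ge q/2$.
\item[(ii)] Every Nash equilibrium of every open protocol of length $m$ has $\cE\ge\Ea-o(1)$. There are open protocols of length $m$ in which every sequential equilibrium has $\cE=\Ea+o(1)$.
\item[(iii)] There are open protocols of length $m+1$ in which every sequential equilibrium has $P(f=f_0)=1-o(1)$ and $\E\,\epsilon_i(f)=E_0/m+o(1)$ for all $i$.
\end{enumerate}
The error bounds depend only on $m$ and $N$.
\end{theorem}

By Lemma \ref{lem:gs}, further speeches cannot improve the limit in (iii).

The usual way to prove that all equilibria are efficient is to give each player a strategy that secures his share whatever the others do \cite{JS}. Define the \emph{guarantee} $g_i$ as the minimum over the strategies of $i$ of the maximum of $\E\,\epsilon_i(f)$ over the strategies of the others. For two players who hand sealed lists to a matchmaker, sincerity does guarantee $E_0/2+o(1)$, because a uniform list is in uniform position relative to any other report. In the open this is impossible.

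\begin{theorem}\label{thm:spite}
For every $m\ge2$ there is $\Delta_m>0$ such that, for all large $N$, every open protocol of any length has $g_1+\dots+g_m\ge E_0+\Delta_m$.
\end{theorem}

\section{Open negotiation for two players}

We now construct a game of three speeches between two players $A$ and $B$. To use it later, we let $A$ be player $m$ and $B$ be player $m-1$, and we allow the alternatives to carry labels left by players $1,\dots,m-2$. For $m=2$ there are no such labels. Throughout the section $c$ is a fixed positive integer, and all asymptotic bounds depend only on $N$, $m$ and $c$.

\subsection{Refinements and Keys}

Put $d_0=N$ and $d_i=\lfloor d_{i-1}/(cq)\rfloor$. At the start, all the alternatives form one class. In a \emph{refinement}, player $i$ selects from each class $c^2$ disjoint subsets of size $d_i$, gives them the labels $h_i=1/c,2/c,\dots,c$, and discards the rest. These subsets are the new classes. The refinement is \emph{sincere} if he fills the subsets in his order of preference. If the old classes are independent of his list, then by \eqref{order} a sincere refinement satisfies, with overwhelming probability,
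\begin{equation}\label{sincere}
\epsilon_i(k)\le h_i(k)+o(1)\qquad\text{for every retained }k .
\end{equation}

Fix any result of the first $m-2$ refinements. It leaves a set $U$ of $u=\Theta(q^2)$ alternatives, which we identify with $\{1,\dots,u\}$. We write $x$ and $y$ for the energies of $A$ and $B$ on $U$.

A \emph{table} $a$ is a set $T\subset U$ whose members carry label vectors $h=(h_1,\dots,h_{m-1})$, each possible vector occurring $d_{m-1}$ times. Its size is $t=\Theta(q)$. A refinement by $B$ produces a table. A \emph{partial table} is a table with at most $q/\lambda$ members deleted. Given $\xi\in[0,q]^U$, the \emph{winner} $w(a,\xi)$ of a table or partial table is its member of lowest score $|h(k)|+\xi(k)$, where $|h|=\sum_ih_i$.

For a table $a$ and independent uniform variables $\xi(k)$, put
\[
\alpha_i=\E\,h_i(w)\quad(i<m),\qquad \alpha_m=\E\,\xi(w).
\]
These numbers do not depend on the table, and their sum is the mean lowest score. Since $d_{m-1}/q\to c^{1-m}$,
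\begin{equation}\label{gamma}
\sum_{i=1}^m\alpha_i\ \longrightarrow\ \gamma_c=\int_0^\infty\exp\Big\{-c^{1-m}\sum_h(z-|h|)_+\Big\}\,dz .
\end{equation}
As $c\to\infty$, the Riemann sum in the exponent tends to $z^m/m!$, and it is always at least $(z-m+1)_+$. Hence $\gamma_c\to E_0$. Note also that each member of a table wins with probability at most $1/d_{m-1}$. For a partial table, therefore, $\E\,h_i(w)\le\alpha_i+O(1/\lambda)$.

We shall use the parameters
\[
j=\lambda^5,\quad K=\lceil jq\rceil,\quad \eta=\lambda^{-6},\quad \kappa=q^{-1/4},\quad R=\lambda^2,\quad M=\lceil q^{10}\rceil .
\]
A \emph{codebook} is a public list of $M$ keys. Key $s$ consists of a permutation $\pi_s$ of $U$ and of numbers $0<v_s(1)<\dots<v_s(u)<q$. It decodes an ordering $\ell=(\ell_1,\dots,\ell_u)$ of $U$ into the ordering $(\pi_s\ell_1,\dots,\pi_s\ell_u)$, with \emph{declared energies} $\xi_s(\pi_s\ell_p)=v_s(p)$. Let $S_s$ be the set of the first $K$ decoded alternatives. Both $\xi_s$ and $S_s$ depend on $\ell$.

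\begin{lemma}\label{lem:code}
For large $N$ there is a codebook with the following properties. In (C1)--(C3), $\ell$ is any ordering and $s$ is a uniform key.
\begin{enumerate}
\item[(C1)] For every table $a$, the mean of $\xi_s(w(a,\xi_s))$ is at most $\alpha_m+q^{-2}$.
\item[(C2)] For every $Y\subset U$ with $|Y|\ge q/\lambda$, the size of $S_s\cap Y$ is within a factor $2$ of $K|Y|/u$, except with probability at most $2q^{-3}$.
\item[(C3)] For every $i<m$ and every family of at most $R$ disjoint partial tables $a^r$, we have $\sum_r[h_i(w(a^r,\xi_s))-\alpha_i]\le2R\lambda^{-1/4}$, except with probability at most $2q^{-3}$.
\item[(C4)] $v_s(p)=(1+O(1/\lambda))\,qp/u$ for all $s$ and all $p\ge\lambda^4$.
\item[(C5)] For $s\ne s'$, the permutation $\pi_s\pi_{s'}^{-1}$ has at most $\lambda$ fixed points.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the keys independently, with $\pi_s$ uniform and $v_s$ the sorted values of $u$ independent uniform variables on $[0,q]$. Then (C4) is overwhelming by \eqref{order}. So is (C5), since a uniform permutation has $\lambda$ or more fixed points with probability at most $1/\lambda!$.

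For fixed $\ell$ and $s$, the coordinates of $\xi_s$ are independent and uniform. The mean in (C1) is then $\alpha_m$. The event in (C2) is overwhelming by the Chernoff bound, as $K|Y|/u=\Omega(\lambda^4)$. The terms in (C3) are independent and bounded, with means at most $O(1/\lambda)$, so that event fails with probability $e^{-\Omega(\lambda^{3/2})}$.

By Hoeffding's inequality \cite{Ho}, the average over the $M$ keys of a function of $\xi_s$ with values in $[0,1]$ is within $q^{-3}$ of its mean, except with probability $2e^{-2q^4}$. There are only $u!\,e^{O(Ru)}\le e^{q^3}$ choices of $\ell$ together with a table, a set or a family. A union bound finishes the proof.
\end{proof}

\subsection{Rules}

Player $A$ begins by announcing an ordering $\ell$ of $U$. A public lottery then selects one of three branches.

\emph{Main branch} (probability $1-2\eta$). Player $B$ makes a refinement, which gives a table $a$ on a set $T$. Then $A$ names a key $s$. With probability $1-\eta$, the agreement is $w(a,\xi_s)$. With probability $\eta$ there is a \emph{test}: the agreement is uniform on $S_s\cap T$ if this set has at least $Kt/(2u)$ members, and uniform on $U$ otherwise.

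\emph{List check} (probability $\eta$). Player $A$ names a key $s$. Then $B$ picks the agreement from $S_s$.

\emph{Secrecy check} (probability $\eta$). Player $B$ announces an ordering of $U$ and a set $\Sigma$ of at most $M/q^2$ keys. Then $A$ names a key $s$. If $s\notin\Sigma$, the agreement is uniform among the first $2j$ members of $S_s$ in the ordering of $B$. If $s\in\Sigma$, it is uniform among the first $j$ of them with probability $1-\kappa$, and among the first $\lceil q\rceil$ members of $U$ in that ordering with probability $\kappa$.

\medskip
Every path contains three speeches. The list check forces $A$ to have a key that decodes to alternatives he likes. The test prevents him from switching to another key after hearing $B$. The secrecy check rewards $B$ for guessing the key, so that $A$ cannot let him know it. Without this check, the two might coordinate at the expense of the other players.

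\subsection{Equilibrium Solution}

\begin{proposition}\label{prop:two}
Consider a Nash equilibrium of this game in which the last speech is optimal at every node. Then
\[
\E\,x(f)\le\alpha_m+o(1),\qquad \E\,y(f)\le\alpha_{m-1}+o(1),
\]
and $\E\,h_i(f)\le\alpha_i+o(1)$ for $i\le m-2$.
\end{proposition}

\begin{proof}
In the main branch and in the secrecy check, the \emph{cost} of a key to a player is his energy averaged over the final lottery. Player $A$ knows his own costs, so he names a cheapest key whatever he believes about $B$. Player $B$ can deviate in one branch without affecting the others.

\medskip\noindent\emph{Step 1: the energy of $A$.}
Let $A$ deviate as follows. He draws a uniform key $s$, announces the $\ell$ that $s$ decodes into his true ordering of $U$, and later names $s$. Whatever $s$ is, $\ell$ is uniform. So $s$ remains uniform given $\ell$ and any speech that $B$ makes before the key is named.

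By \eqref{order} and (C4), with overwhelming probability $x\le(1+o(1))\xi_s+o(1)$ on $U$, and $x=O(j)$ on $S_s$. By (C1), the winner contributes at most $\alpha_m+o(1)$. In the test and in the two checks the agreement lies in $S_s$, except with probability $O(q^{-2})$, by (C2) and the bound on $|\Sigma|$. These cases contribute $O(\eta j)=o(1)$. Hence in equilibrium
\begin{equation}\label{Abound}
\E\,x(f)\le\alpha_m+o(1)=O(1).
\end{equation}
From now on $A$ follows his equilibrium strategy.

\medskip\noindent\emph{Step 2: only one key is usable.}
Let $Q(s)$ be the average of $x$ on $S_s$, and let $s^*$ minimize $Q$. This key is determined by $\ell$ and the list of $A$. We call the other keys \emph{decoys}. In the list check $B$ picks his favourite in $S_s$, which is uniform on $S_s$. Therefore $\eta\,\E\,Q(s^*)=O(1)$ by \eqref{Abound}, and w.h.p.
\begin{equation}\label{Qbound}
Q(s^*)\le\lambda^7 .
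\end{equation}
We claim that, w.h.p.,
\begin{equation}\label{decoy}
\#\{k\in S_s:\ x(k)\le q^{0.9},\ y(k)\le q^{0.01}\}\le\lambda\quad\text{for every decoy }s .
\end{equation}

Let $G=\{x\le q^{0.05}\}$ and $G'=\{x\le q^{0.9}\}$, and let $\sigma=\pi_s\pi_{s'}^{-1}$ with $s\ne s'$. The pairs $(k,\sigma k)$ with $\sigma k\ne k$ split into three families of disjoint pairs. Within a family, $b$ given pairs all lie in $G\times G'$ with probability at most $(q^{-0.95}q^{-0.1})^b$. For $b=\lceil q^{0.96}\rceil$, some $b$ pairs do so with probability at most $(e\,u\,q^{-1.05}/b)^b\le2^{-b}$. Together with (C5), this shows that $|\sigma G\cap G'|\le3b+\lambda$ for all $s\ne s'$, with overwhelming probability.

By \eqref{Qbound}, $|S_{s^*}\setminus G|\le K\lambda^7q^{-0.05}\le b$. Since $S_s=\pi_s\pi_{s^*}^{-1}S_{s^*}$, every decoy has $|S_s\cap G'|\le4b+\lambda\le q^{0.97}$. These sets are independent of the list of $B$. A given one contains $\lambda$ members with $y\le q^{0.01}$ with probability at most $(q^{0.97}q^{-0.99})^\lambda$. A union bound over the keys proves \eqref{decoy}.

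The events \eqref{Qbound} and \eqref{decoy} involve only $\ell$ and the two lists. They therefore hold w.h.p. also when $B$ deviates.

\medskip\noindent\emph{Step 3: the key stays secret.}
Given $\ell$, call a key $s$ \emph{heavy} if $P(s^*=s\mid\ell)>q^2/M$. There are at most $M/q^2$ heavy keys. Let $\theta$ be the probability that $s^*$ is heavy. We show that $\theta=o(1)$ by studying the secrecy check.

By \eqref{order}, the following holds for all keys with overwhelming probability. The best $j$ members of $S_s$ for $B$ have average $y$ equal to $\frac12+o(1)$. The best $2j$ have average $1+o(1)$, and they all have $y\le3$. The best $\lceil q\rceil$ members of $U$ have $y=O(1)$.

Let $B$ deviate by announcing his true ordering, with the heavy keys as $\Sigma$. By \eqref{decoy}, every decoy costs $A$ at least $q^{0.9}/2$. The key $s^*$ costs him at most $\kappa q+j^{-1}\sum_kx(k)$, the sum being over the first $2j$ members of $S_{s^*}$. Given $\ell$ and the list of $A$, these form a uniform subset, so the second term has conditional mean $2Q(s^*)$. Thus w.h.p. $s^*$ costs at most $2q^{3/4}$, and $A$ names it. The deviation gives $B$ the mean energy $1-\theta/2+o(1)$ in this branch, so his equilibrium energy there is no larger.

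Now consider equilibrium play in this branch. The mean number of members of $U$ with both $x,y\le q^{0.4}$ is $O(q^{0.8})$, so w.h.p. there are at most $q/2$ of them. In that case any key in $\Sigma$ costs the two players together at least $\kappa q^{0.4}/2=q^{0.15}/2$. Their mean total energy in the branch is $O(1/\eta)$, by \eqref{Abound} and the previous paragraph. By Markov's inequality, w.h.p. $A$ names a key outside $\Sigma$. Such a key costs $B$ at least $1-o(1)$, whatever ordering he announced. Hence $1-o(1)\le1-\theta/2+o(1)$, and $\theta=o(1)$.

We put $\mu_\ell(s)=P(s^*=s\mid\ell)$ if $s$ is not heavy, and $\mu_\ell(s)=0$ otherwise. An exceptional set of keys in (C2) or (C3) has $\mu_\ell$-mass at most $2/q$.

\medskip\noindent\emph{Step 4: $B$ cannot bias the labels with alternatives he likes.}
Let $H=\{k\in U:y(k)\le q^{0.01}\}$ and $w^*=w(a,\xi_{s^*})$. Suppose that $B$ uses in the main branch a strategy for which, w.h.p.,
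\begin{equation}\label{hyp}
|T\setminus H|\le q/\lambda\qquad\text{and}\qquad w^*\in H .
\end{equation}
We claim that then
\begin{equation}\label{labels}
\E\,h_i(w^*)\le\alpha_i+o(1)\qquad\text{for all }i<m .
\end{equation}

Fix $\ell$ and $i$. For $F\subset U$, let $\Psi(F)$ be the largest value of
\[
\sum_s\mu_\ell(s)\,\big[h_i(w(a',\xi_s))-\alpha_i\big]
\]
over the partial tables $a'$ contained in $F$, or zero if no such value is positive. Cut the top of the list of $B$ into $R$ consecutive blocks of $\lfloor q^{0.01}n\rfloor$ ranks, and let $H^1,\dots,H^R$ be their intersections with $U$. These sets are disjoint, $H^1=H$, and they have the same law given $\ell$. Applying (C3) to the maximizing partial tables, we get
\[
\sum_{r=1}^R\Psi(H^r)\le2R\lambda^{-1/4}+2cR/q .
\]
Consequently $\E[\Psi(H)\mid\ell]=o(1)$, uniformly in $\ell$.

Let $a'$ be the table of $B$ restricted to $H$. Given $\ell$, the pair $(a,H)$ is independent of $s^*$. So the expectation of $h_i(w(a',\xi_{s^*}))-\alpha_i$, taken over the event that $s^*$ is not heavy and $|T\setminus H|\le q/\lambda$, is at most $\E\,\Psi(H)=o(1)$. This event holds w.h.p. Also $w(a',\xi_{s^*})=w^*$ whenever $w^*\in H$, and labels are bounded by $c$. This proves \eqref{labels}.

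\medskip\noindent\emph{Step 5: the energy of $B$.}
Let $B$ deviate to the sincere refinement in the main branch. Given $\ell$ and the list of $A$, the set $T$ consists of independent uniform subsets of the classes, each of relative size $t/u$. By \eqref{sincere} and the Chernoff bound, the following events are overwhelming:
\begin{itemize}
\item $y\le h_{m-1}+o(1)$ on $T$, so that $T\subset H$;
\item for every key, $|S_s\cap T|\ge Kt/(2u)=\Omega(j)$, so that $f\in T$;
\item for every key, $T$ contains one of the first $\lfloor K/2\rfloor$ decoded alternatives.
\end{itemize}
By (C4), $v_s(K)-v_s(\lfloor K/2\rfloor)=\Omega(j)>mc$. The last event therefore implies $w^*\in S_{s^*}$.

It follows that $s^*$ costs $A$ at most $\sum_{k\in S_{s^*}\cap T}x(k)$. This sum has conditional mean $(Kt/u)Q(s^*)$, so by \eqref{Qbound} it is w.h.p. below $\lambda^{13}$. By \eqref{decoy}, the test makes every decoy cost him at least $\eta q^{0.9}/2$. Hence w.h.p. $A$ names $s^*$ and $f=w^*$.

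Condition \eqref{hyp} holds, and $y(f)\le c+o(1)$ with overwhelming probability. By \eqref{labels}, the deviation gives $B$ at most $\alpha_{m-1}+o(1)$ in the main branch. His equilibrium energy is $O(1)$ in the secrecy check by Step 3, and in the list check by \eqref{order}. Therefore $\E\,y(f)\le\alpha_{m-1}+o(1)$ in equilibrium.

\medskip\noindent\emph{Step 6: the labels in equilibrium.}
In the main branch the mean of $x(f)+y(f)$ is now known to be $O(1)$. By \eqref{decoy}, and since the average of $x$ on $U$ is $(1+o(1))q/2$, w.h.p. the test makes every decoy cost the two players together at least $\eta q^{0.01}/2$. By Markov's inequality, w.h.p. $A$ names $s^*$ and $f=w^*$. By the same inequality, w.h.p. $f\in H$, and hence $w^*\in H$.

Suppose that $Y=T\setminus H$ has more than $q/\lambda$ members. Given $\ell$, the pair $(T,Y)$ is independent of $s^*$. Apply (C2) to both sets. Outside a set of keys of $\mu_\ell$-mass $4/q$, the test is uniform on $S_s\cap T$ and falls in $Y$ with probability at least $|Y|/(4t)=\Omega(1/\lambda)$. Such a key costs $B$ at least $\Omega(\eta q^{0.01}/\lambda)$, which tends to infinity. Since w.h.p. $A$ names $s^*$ and this key is not heavy, Markov's inequality gives $P(|Y|>q/\lambda)=o(1)$.

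Thus \eqref{hyp} holds in equilibrium. The main branch is selected w.h.p., and in every branch $f\in U$ and $h_i(f)\le c$ for $i\le m-2$. So \eqref{labels} gives $\E\,h_i(f)\le\alpha_i+o(1)$.
\end{proof}

\section{Open negotiation for $m$ players}

\subsection{Ground State Solution}

We prove Theorem \ref{thm:main}(iii). Players $1,\dots,m-2$ make their refinements in turn, and then $A$ and $B$ play the game of Section 3. The length is $m+1$.

Take any sequential equilibrium and any history of the first $m-2$ speeches, on or off the equilibrium path. Neither $A$ nor $B$ has spoken, so consistency makes their beliefs about each other equal to the prior. The earlier players never move again, so beliefs about them play no role. The continuation therefore satisfies the hypotheses of Proposition \ref{prop:two}. In particular, $A$ and $B$ obtain at most $\alpha_m+o(1)$ and $\alpha_{m-1}+o(1)$.

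A player $i\le m-2$ can deviate to the sincere refinement. Since the proposition holds after every history, \eqref{sincere} shows that he then obtains at most $\E\,h_i(f)+o(1)\le\alpha_i+o(1)$. Summing over the players and using \eqref{gamma}, every sequential equilibrium has
\[
\cE\le\gamma_c+o(1).
\]
Now let $c=c(N)$ tend to infinity so slowly that the error term still vanishes. Then $\cE\le E_0+o(1)$, and Lemma \ref{lem:gs} completes the proof. \qed

\subsection{Annealed Solution}

We turn to parts (i) and (ii). If a player has not spoken on the way to a leaf, his list is uniform there, and his conditional mean energy is at least $q/2$. Hence
\begin{equation}\label{silent}
P(\text{some player never speaks})\le2\cE/q ,
\end{equation}
which proves (i).

To reach $\Ea$ with $m$ speeches, let players $1,\dots,m-1$ make refinements, and let player $m$ pick among the retained alternatives with $|h|\le\Ea$. For $m=2$ this is a shortlisting procedure \cite{CEK}. Let $L_c$ be the number of label vectors with $|h|\le\Ea$. In a sequential equilibrium the last player picks his favourite after every history. His mean energy is
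\[
\frac{N+1}{n\,(L_cd_{m-1}+1)}\ \longrightarrow\ \frac{c^{m-1}}{L_c},
\]
and as $c\to\infty$ this tends to $(m-1)!/\Ea^{m-1}=\Ea/m$. For the others his pick is uniform. By \eqref{sincere}, player $i$ can then obtain, up to $o(1)$, the average of $h_i$ over the $L_c$ vectors. This average also tends to $\Ea/m$. Letting $c$ grow slowly gives $\cE\le\Ea+o(1)$.

It remains to show that no rule does better, however it uses lotteries. The reason is that a last speaker with low energy cannot be steered towards any particular alternative.

\begin{lemma}\label{lem:last}
A player with a uniform list chooses optimally from a finite menu of lotteries over the alternatives, and obtains the mean energy $e$. Then for fixed $C\ge1$ and every alternative $k$,
\[
P_k:=P\big(f=k,\ \epsilon(k)\le C\big)\le\frac{(1+o(1))\,e+o(1)}{q},
\]
where the error terms depend only on $N$, $m$ and $C$.
\end{lemma}

\begin{proof}
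Conditionally on $k$ having rank $p$, let $\rho_p$ be the mean rank of $f$ and let $\beta_p$ be the probability that $f=k$. Move $k$ up to rank $p'<p$, keeping the order of the rest. The new list is uniform among those with $k$ at rank $p'$, and every other rank has grown by at most one. The player could still choose the same lottery, so
\begin{equation}\label{envelope}
\rho_{p'}\le\rho_p-(p-p')\beta_p+1 .
\end{equation}
Put $L=\lfloor Cn\rfloor$ and $D=\lfloor\sqrt n\rfloor$. The average of $\rho_p$ over all $p$ is $ne$, so some $p>L$ has $\rho_p\le ne/(1-L/N)$. By \eqref{envelope}, all $p\le L$ have $\rho_p\le\bar\rho:=1+ne/(1-L/N)$.

Next, sum \eqref{envelope} with $p'=p-D$ over $D<p\le L$. The sum telescopes and gives $D\sum_{D<p\le L}\beta_p\le D\bar\rho+L$. Therefore
\[
NP_k=\sum_{p\le L}\beta_p\le\bar\rho+L/D+D=(1+o(1))\,ne+o(n). \qedhere
\]
\end{proof}

Let $b_i(k)=\sum_{l\ne i}\epsilon_l(k)$ be the energy of $k$ for the players other than $i$. If the energies were independent and uniform on $[0,q]$, then for bounded $z$ the sum $\sum_k(z-b_i(k))_+$ would have mean $qz^m/m!$ and variance $O(q)$. By the coupling of Section 2.1, w.h.p.
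\begin{equation}\label{supply}
\sum_k\big(\Ea-b_i(k)\big)_+\le(1+o(1))\,q
\end{equation}
for every $i$.

Consider a Nash equilibrium of a protocol of length $m$. We may assume $\cE\le\Ea$. Call a node \emph{closing} if the $m$-th speech is made there, by a player who has not spoken before. By \eqref{silent}, the play passes through a closing node w.h.p.

Fix a closing node of positive probability, with speaker $i$ and conditional mean energy $e$ for him. His list is uniform and independent of the others, and he chooses optimally among lotteries, so Lemma \ref{lem:last} applies. By Markov's inequality, $\sum_kP_k\ge1-e/C$. Given other lists that satisfy \eqref{supply}, the mean of $b_i(f)$ is at least
\begin{align*}
\sum_kP_kb_i(k)&\ge\Ea\sum_kP_k-\sum_kP_k\big(\Ea-b_i(k)\big)_+\\
&\ge\Ea\,(1-e/C)-(1+o(1))\,e-o(1).
\end{align*}
Adding the speaker's own energy $e$, the total is at least $\Ea-(\Ea/C+o(1))e-o(1)$. The sum of $e$ over the closing nodes, weighted by their probabilities, is at most $\cE\le\Ea$. Hence $\cE\ge\Ea-\Ea^2/C-o(1)$. As $C$ is arbitrary, (ii) follows. \qed

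\medskip
For two players, the best mean energy per player is thus $0.707$ with two speeches and $0.627$ with three. The value $0.665$ of \cite{BFZ}, which takes of order $\sqrt N$ sincere proposals, lies strictly between them.

\subsection{Spiteful Players}

Finally, we prove Theorem \ref{thm:spite}. The argument is in the spirit of the martingale attacks on coin flipping \cite{CI}. If nobody could hurt anybody else, the prospects of each player would change only when he himself speaks. The energies of two players would then be uncorrelated, and in the ground state they are not.

Suppose that $\sum_ig_i\le E_0+o(1)$ along a sequence of protocols with $N\to\infty$, and let every player use a strategy attaining his guarantee. By Lemma \ref{lem:gs}, $f=f_0$ w.h.p., and the slack $\delta_i=g_i-\E\,\epsilon_i(f)\ge0$ tends to zero.

Let $X$ be a martingale of the public history, with $X_0=0$ and $|X|\le b$, which moves only at speeches of players other than $i$. Write $X_\infty$ for its value at the leaf. We claim that
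\begin{equation}\label{tilt}
\big|\E[\epsilon_i(f)X_\infty]\big|\le2b\,\delta_i .
\end{equation}
Put $\phi=1\pm X/(2b)$. Let the other players ignore their lists and move from a node $\nu$ to its child $\nu'$ with probability $P(\nu'\mid\nu)\phi(\nu')/\phi(\nu)$. These probabilities add up to one by the martingale property. Since the lists are independent at every node, this multiplies the joint law of the list of $i$ and the leaf by $\phi_\infty$. Hence $\E[\epsilon_i(f)\phi_\infty]\le g_i$ for both signs, which is \eqref{tilt}.

Fix $C\ge1$, and put $V=\min(\epsilon_1(f_0),C)$ and $W=\min(\epsilon_2(f_0),C)$. Let $V_\nu$ and $W_\nu$ be their conditional means at the node $\nu$. These martingales do not move at lotteries, because $V$ and $W$ depend only on the lists. Let $X$ accumulate the increments of $W_\nu$ at the speeches of players other than $1$, and let $X'$ accumulate those of $V_\nu$ at the speeches of player $1$. By orthogonality of martingale increments,
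\[
\Cov(V_\infty,W_\infty)=\E[VX_\infty]+\E[WX'_\infty].
\]

We have $\E X_\infty^2\le C^2$. Let $\tilde X$ be $X$ stopped when $|X|$ first exceeds $C^4$, so that $|\tilde X|\le2C^4$. By Doob's inequality the stop occurs with probability at most $C^{-6}$. By the Cauchy--Schwarz inequality, $\E|X_\infty-\tilde X_\infty|\le C^{-2}$. Applying \eqref{tilt} to $\tilde X$ with $i=1$, we obtain
\[
\big|\E[VX_\infty]\big|\le\frac1C+4C^4\delta_1+2C^4\,\E|V-\epsilon_1(f)| .
\]
By \eqref{limit} and Lemma \ref{lem:gs}, $\epsilon_1(f)$ converges to $Z\omega_1$ in law, and its mean converges too. So the last expectation is at most $\E(Z-C)_++o(1)$. The same bounds hold for $\E[WX'_\infty]$, with $i=2$.

Given the leaf, $\epsilon_1(f)$ and $\epsilon_2(f)$ are independent. Since $f=f_0$ w.h.p., this gives $\Cov(V,W)=\Cov(V_\infty,W_\infty)+o(1)$. Letting $N\to\infty$,
\[
\big|\Cov\big(\min(Z\omega_1,C),\min(Z\omega_2,C)\big)\big|\le\frac2C+4C^4\,\E(Z-C)_+ .
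\]
Letting $C\to\infty$, we find $\Cov(Z\omega_1,Z\omega_2)=0$.

On the other hand, $\E\,\omega_1\omega_2=1/(m(m+1))$, so that
\[
\Cov(Z\omega_1,Z\omega_2)=\frac{\Ea^2}{m}\left[\frac{\Gamma(1+2/m)}{m+1}-\frac{\Gamma(1+1/m)^2}{m}\right].
\]
For $m=2$ this equals $1/3-\pi/8<0$. For $m\ge3$, Euler's product with $z=1/m$ gives
\[
\frac{\Gamma(1+2z)}{\Gamma(1+z)^2}=\prod_{k\ge1}\Big(1+\frac{z^2}{k(k+2z)}\Big)\le e^{\pi^2z^2/6}<1+z ,
\]
and the covariance is again negative. This contradiction proves Theorem \ref{thm:spite}. \qed

\section{Conclusion}

For a fixed number of players with long, independent, uniformly random lists, we have found what the best open negotiation achieves with any given number of speeches. One speech per player gives the annealed energy, and a single further speech gives the ground state with high probability. Selfish players thus need no matchmaker in this limit. For two players, what a matchmaker still provides is protection against an opponent who is willing to hurt himself.

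Our protocol shows what is possible and is not meant for practical use. Its speeches have size polynomial in $N$, its codebook is obtained by random choice, and our estimates require very large $N$. We do not know the best constant $\Delta_m$ in Theorem \ref{thm:spite}, nor how far the results extend to correlated lists.

\end{document}
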